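# A secular formula for the maximum of randomly oriented coupled traces

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the global maximum of a sum of coupled traces with one column per trace, that is, of $\sum_{j=1}^k(x_j^{\mathrm T}A_jx_j+2x_j^{\mathrm T}d_j)$ over orthonormal $x_1,\dots,x_k\in\mathbb R^n$. The $A_j$ share a bounded spectrum and have independent, uniformly random eigenvectors, the $d_j$ are independent Gaussian vectors, and $k/n\to\rho\in(0,1)$. For every nondegenerate limiting spectrum, the maximum per column is asymptotically at most the infimum of an explicit convex function of one variable. Under an explicit stability condition this bound is the exact limit, and a shift-and-invert self-consistent-field iteration reaches it, to any fixed accuracy, in a number of steps independent of $n$. The condition holds if the linear terms are large enough or the top eigenvalue is far enough from the bulk. For the Gaussian orthogonal ensemble it is also necessary. For that ensemble and for square Wishart matrices, both without linear terms, the condition fails, and we locate the maximum per column up to $O(\rho^2)$.

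**Keywords** Coupled traces · Stiefel manifold · Global maximum · Secular equation · SCF · Random matrices

**Mathematics Subject Classification** 60B20 · 65K05 · 82B44 · 90C26

## 1 Introduction

We consider the maximization problem

$$
f_*:=\max_{X^{\mathrm T}X=I_k}\Big\{f(X):=\sum_{j=1}^k\big[x_j^{\mathrm T}A_jx_j+2x_j^{\mathrm T}d_j\big]\Big\},\tag{1.1}
$$

where $X=[x_1,\dots,x_k]\in\mathbb R^{n\times k}$ and the $A_j$ are symmetric. This is the sum of coupled traces of Wang, Zhang and Li [26] with blocks of width one. With $\mathscr A(X)=[A_1x_1,\dots,A_kx_k]$ and $D=[d_1,\dots,d_k]$, its KKT condition reads $\mathscr A(X)+D=X\Lambda$ with $\Lambda$ symmetric.

Two cases have classical solutions. For equal $A_j$ and $D=0$, Ky Fan's principle [9] gives $f_*$. For $k=1$ we have a trust-region subproblem, and

$$
f_*=\inf_{\nu>\lambda_{\max}(A_1)}\big\{\nu+d_1^{\mathrm T}(\nu I-A_1)^{-1}d_1\big\},\tag{1.2}
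$$

which leads to the secular equation. Random instances of (1.2) are analyzed in [8, 11].

The general problem is treated by self-consistent-field (SCF) iterations built on the polar decomposition [4, 16, 17, 26]. Their convergence theory concerns KKT points, and in the random tests of [26] different solvers do stop at different objective values. In the worst case little more can be expected, because (1.1) contains the unbalanced Procrustes problem, which is NP-hard [22]. For $D=0$, a semidefinite relaxation is exact near nondegenerate commuting instances [12], and semidefinite rounding secures a third of $f_*$ when all $A_j\succeq0$ [7]. These results leave open what the global maximum of a typical instance is, and whether an iteration can reach it.

Our aim is to answer both questions for matrices in generic position. Let the $A_j$ have a common spectrum and independent, uniformly random eigenvectors, let $d_j\sim N(0,h^2I/n)$, and let $k/n\to\rho\in(0,1)$. Under the stability condition (2.5) below we prove that

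$$
\frac{f_*}{k}\longrightarrow\inf_{\nu>\lambda_*}\Big\{\nu+h^2m(\nu)-\frac{1-\alpha^2}{m(\nu)}\Big\}.\tag{1.3}
$$

Here $\lambda_*$ is the limiting top eigenvalue, $m$ is the Stieltjes transform of the limiting spectrum, and $\alpha$ depends only on $\rho$. Compared with (1.2), all $k(k-1)/2$ orthogonality constraints together contribute one extra term. Under the same condition an SCF iteration attains this value. Without the condition the right-hand side is still an upper bound. For the Gaussian orthogonal ensemble (GOE), (1.3) holds if and only if (2.5) does.

In the language of spin glasses, (1.3) is a zero-temperature replica symmetric formula and (2.5) is a de Almeida–Thouless condition [1]. For Ising spins with orthogonally invariant couplings, such a formula was proved at high temperature in [10]. The difficulty with a general spectrum is that $f$ is not a Gaussian process. Our main tool, Theorem 3.1, overcomes this: inside an arbitrary bounded minimization problem, a randomly rotated positive definite matrix may be replaced, for the purpose of a lower bound, by its harmonic mean times a projector of bounded corank.

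Section 2 sets up the model and the secular function. Section 3 proves the upper bound. Section 4 presents the iteration and proves (1.3). Section 5 treats the unstable regime, Sect. 6 works out three families of instances, and Sect. 7 lists what remains open.

**Notation.** $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\rm tr}$ are the spectral (or Euclidean), Frobenius and trace norms. A *polar factor* of $Y$ is any maximizer of $\operatorname{tr}(X^{\mathrm T}Y)$ over $X^{\mathrm T}X=I_k$. Limits are taken as $n\to\infty$. For random $M,N\in\mathbb R^{n\times k}$ we put

$$
\langle M,N\rangle=k^{-1}\,\mathbb E\operatorname{tr}(M^{\mathrm T}N),
$$

and $M\approx N$ means $\langle M-N,M-N\rangle\to0$. A random matrix with $n$ rows is *standard* if its entries are independent $N(0,1/n)$. A *Gaussian family with covariance $C$* consists of scalar linear combinations $M_i$ of independent standard matrices such that $\langle M_i,M_l\rangle=C_{il}$.

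## 2 Random model and secular function

### 2.1 The model

The following assumptions are in force throughout.

- **(A1)** $k/n\to\rho\in(0,1)$.
- **(A2)** $A_j=O_j\Sigma O_j^{\mathrm T}$, where the $O_j$ are independent Haar orthogonal matrices and $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n)$ is deterministic, with $\|\Sigma\|_2\le\kappa$ for a constant $\kappa$. The empirical distribution of the $\lambda_i$ converges weakly to a law $\mu$ that is not a point mass, and $\lambda_1\to\lambda_*$.
- **(A3)** $D=hG_0$, where $h\ge0$ is fixed and $G_0$ is standard and independent of the $O_j$.

The number $\lambda_*$ may lie outside the support of $\mu$. Replacing one pair $(A_j,d_j)$ by an independent copy changes $f_*$ by $O(1)$ in $L^2$. The Efron–Stein inequality therefore gives

$$
\operatorname{Var}(f_*/k)=O(1/k),\tag{2.1}
$$

and it is enough to study $\mathbb Ef_*$.

**Remark 2.1** Independent GOE or square Wishart matrices have the form $O_j\Sigma_jO_j^{\mathrm T}$ with $\mathbb E\|\Sigma_j-\Sigma\|_2\to0$, where $\Sigma$ lists the quantiles of the limiting law [2]. Replacing each $\Sigma_j$ by $\Sigma$ changes $f_*/k$ by $o(1)$ in $L^1$. So our results on $f_*$ apply to these ensembles too.

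### 2.2 Polar factors of Gaussian matrices

Define

$$
a_l=\frac2\pi\int_0^\pi\frac{\sin\theta\,\sin((l+1)\theta)}{|1+\sqrt\rho\,e^{\mathrm i\theta}|}\,d\theta,\qquad
\psi(t)=\sum_{l\ge0}a_l^2\,t^{2l+1},\qquad \alpha=a_0,\qquad\beta=\psi'(1).\tag{2.2}
$$

These numbers arise as follows. Let $G\in\mathbb R^{n\times k}$ be standard. By the Marchenko–Pastur theorem [2], for continuous $p,q$ of polynomial growth,

$$
\big\langle G\,p(G^{\mathrm T}G),\,G\,q(G^{\mathrm T}G)\big\rangle\to\frac2\pi\int_0^\pi p(x)q(x)\sin^2\theta\,d\theta,\qquad x=1+\rho+2\sqrt\rho\cos\theta.\tag{2.3}
$$

The orthonormal polynomials for this inner product are $p_l(x)=\sin((l+1)\theta)/\sin\theta$, and the $a_l$ are the coefficients of $x^{-1/2}$. Hence $\psi(1)=1$, $0<\alpha<1<\beta$, and $\mathbb E\|G\|_{\rm tr}/k\to\alpha$.

Expanding the denominator in (2.2) by the binomial series gives $|a_l|\le2\rho^{l/2}/(1-\rho)$, so $\beta$ is finite. It also gives, as $\rho\to0$ and uniformly for $t\in[0,1]$,

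$$
\alpha=1-\tfrac\rho8+O(\rho^2),\qquad\psi'(t)=1+\tfrac\rho4(3t^2-1)+O(\rho^2).\tag{2.4}
$$

We need a Lipschitz substitute for the polar factor. Put $\epsilon_0=(1-\sqrt\rho)/2$, and let $\mathcal P(Z)$ be the Frobenius projection of $Z/\epsilon_0$ onto the unit ball of the spectral norm. It replaces each singular value $\sigma$ of $Z$ by $\min(\sigma/\epsilon_0,1)$. The map $\mathcal P$ is $\epsilon_0^{-1}$-Lipschitz. Since $\sigma_{\min}(G)\to1-\sqrt\rho$ in probability [2], $\mathcal P(G)$ is the polar factor of $G$ with probability tending to one.

Part (b) below is a rectangular version of the free Mehler formula (cf. [3]), and part (c) rests on a perturbation bound of the type in [15].

**Lemma 2.1** *Let the standard matrices $G,G'$ form a Gaussian family with $\langle G,G'\rangle=t$.*

(a) $\langle\mathcal P(G)-\alpha G,\,G'\rangle\to0$.

(b) *If $t\in[0,1]$, then $\langle\mathcal P(G),\mathcal P(G')\rangle\to\psi(t)$.*

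(c) *If $Y\approx G$ and $X$ is a polar factor of $Y$, then $X\approx\mathcal P(G)$.*

*Proof* Item (a) holds because $G'-tG$ is centered and independent of $G$, and $\langle\mathcal P(G),G\rangle\to\alpha$.

For (b), let $\mathcal L=n^{-1}\Delta-G\cdot\nabla$ be the Ornstein–Uhlenbeck generator. Put $Q_l=G(G^{\mathrm T}G)^l$ and $P_l=G\,p_l(G^{\mathrm T}G)$. The Laplacian replaces two factors of $Q_l$ by a matrix unit $E_{ab}$ or its transpose and sums over $a,b$. We have

$$
\sum E_{ab}ME_{ab}=M^{\mathrm T},\qquad\sum E_{ab}ME_{ab}^{\mathrm T}=(\operatorname{tr}M)I,
$$

and likewise with $E_{ab}$ transposed. So $n^{-1}\Delta Q_l$ is a sum of boundedly many terms $n^{-1}Q_{l-1}$ and $n^{-1}\operatorname{tr}(M)Q_i$, where $i<l$ and $M$ is a power of $G^{\mathrm T}G$ or $GG^{\mathrm T}$. These coefficients converge to constants in every $L^p$. Consequently

$$
\mathcal LP_l\approx-(2l+1)P_l+\sum_{i<l}c_{li}P_i
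$$

with constants $c_{li}$. The $P_l$ are asymptotically orthonormal and $\mathcal L$ is symmetric, so $c_{li}=\lim\langle P_l,\mathcal LP_i\rangle=0$. For $t\in(0,1]$ it follows that

$$
\mathbb E[P_l(G')\mid G]=e^{\log(1/t)\mathcal L}P_l\approx t^{2l+1}P_l.
$$

By (2.3), the squared distance from $\mathcal P(G)$ to $\sum_{l\le L}a_lP_l$ tends to $\sum_{l>L}a_l^2$. Letting $L\to\infty$ proves (b) for $t>0$. For $t=0$ use that $\mathcal P$ is odd.

For (c), let $G=X'\Lambda$ be a polar decomposition. Since $\operatorname{tr}((X'-X)^{\mathrm T}Y)\le0$,

$$
\tfrac12\sigma_{\min}(G)\|X'-X\|_{\mathrm F}^2\le\operatorname{tr}((X'-X)^{\mathrm T}G)\le\|X'-X\|_{\mathrm F}\|G-Y\|_{\mathrm F}.
$$

Use this when $\sigma_{\min}(G)\ge\epsilon_0$, and use $\|X-\mathcal P(G)\|_{\mathrm F}^2\le4k$ otherwise. □

### 2.3 The secular function

For $\nu>\lambda_*$ let $m_p(\nu)=\int(\nu-\lambda)^{-p}d\mu(\lambda)$ and $m=m_1$. Define

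$$
\Theta(\nu)=\nu+h^2m-\frac{1-\alpha^2}{m},\qquad v(\nu)=\frac{m_2}{m^2}-1,\qquad\tau(\nu)=v(\nu)\Big(\frac\beta{\alpha^2}-1\Big).
$$

The function $v$ is positive and tends to $0$ at infinity. It is nonincreasing because $m_2^2\le mm_3$. Therefore

$$
\Theta'=1-h^2m_2-(1-\alpha^2)(1+v)
$$

is nondecreasing and tends to $\alpha^2$, and $\Theta$ is convex. Put

$$
\nu_*=\inf\{\nu>\lambda_*:\Theta'(\nu)\ge0\},\qquad\Theta_*=\inf_{\nu>\lambda_*}\Theta(\nu)=\lim_{\nu\downarrow\nu_*}\Theta(\nu).
$$

The *stability condition* is

$$
\boxed{\ \tau(\nu)\le1\quad\text{for all }\nu>\nu_*.\ }\tag{2.5}
$$

Since $\tau$ is nonincreasing and tends to $0$, (2.5) holds once $\nu_*$ is large enough. For given $\mu$ and $\rho$, this is the case for all large $h$, and also for all large $\lambda_*$.

## 3 Upper bound on the global maximum

### 3.1 Comparison with the harmonic mean

For symmetric $B,B'\in\mathbb R^{n\times n}$ and a Haar matrix $O$, write $B\sqsupseteq_\epsilon B'$ if

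$$
\mathbb E\inf_{x\in K}\big[\phi(x)+x^{\mathrm T}OBO^{\mathrm T}x\big]\ \ge\ \mathbb E\inf_{x\in K}\big[\phi(x)+x^{\mathrm T}OB'O^{\mathrm T}x\big]-\epsilon
$$

for every nonempty subset $K$ of the unit ball and every $\phi:K\to\mathbb R$ that is bounded below. No convexity is assumed. The relation depends only on the two spectra, its errors add along chains, and it holds when $B\succeq B'-\epsilon I$. Moreover,

$$
B\sqsupseteq_\epsilon B'\quad\Longrightarrow\quad B\oplus C\sqsupseteq_\epsilon B'\oplus C.\tag{3.1}
$$

To see this, replace $O$ by $O(O'\oplus I)$ with an independent Haar matrix $O'$, and condition on $O$. Write $O^{\mathrm T}x=(y,z)$, and apply the hypothesis to the function of $y$ obtained by minimizing $\phi(x)+z^{\mathrm T}Cz$ over the admissible $z$.

For $B\succ0$, let $\eta(B)=n/\operatorname{tr}(B^{-1})$ be the harmonic mean of its eigenvalues. We first treat two eigenvalues. The geometric step is a bound on minimum conic singular values of random projectors, as in [23], and we derive it from Gordon's inequality [13]. That inequality states that if $S$ is a nonempty closed subset of the unit sphere, $\Gamma\in\mathbb R^{p\times n}$ has independent $N(0,1)$ entries, and $\xi$ is uniform on the sphere, then

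$$
\mathbb E\min_{x\in S}\|\Gamma x\|_2\ge\sqrt p-1-\sqrt n\;\mathbb E\max_{x\in S}\xi^{\mathrm T}x.\tag{3.2}
$$

**Lemma 3.1** *Given $0<b_-<b_+$ and $\epsilon>0$, there is $n_0$ with the following property. If $n\ge n_0$ and the symmetric matrix $B\in\mathbb R^{n\times n}$ has at most two distinct eigenvalues, both in $[b_-,b_+]$, then*

$$
B\sqsupseteq_\epsilon B':=\eta(B)(I-e_1e_1^{\mathrm T}).
$$

*Proof* Write $B=b_1I+(b_2-b_1)P$, where $b_1\le b_2$ and $P$ is an orthogonal projector of rank $p$. Define $\omega\in[0,\pi/2]$ by $\cos^2\omega=p/n$. Then $\eta=\eta(B)$ satisfies $\eta^{-1}=\sin^2\omega/b_1+\cos^2\omega/b_2$. Fix a small $\delta>0$. All $o(1)$ terms below are uniform in $B$ and in the sets involved.

Let $T=-T$ be a nonempty closed subset of the sphere, let $\xi=Oe_1$, and let $\vartheta\in[0,\pi/2]$ be the mean of the geodesic distance $\operatorname{dist}(\xi,T)$. By the Poincaré inequality this distance has variance at most $1/(n-1)$. So with probability $1-o(1)$,

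$$
\min_{x\in T}x^{\mathrm T}OB'O^{\mathrm T}x=\eta\sin^2\operatorname{dist}(\xi,T)\le\eta\sin^2\vartheta+b_+\delta.\tag{3.3}
$$

We claim that with probability $1-o(1)$ every $x\in T$ makes an angle $\varphi\ge\theta:=\vartheta-\omega-\delta$ with the kernel of $OPO^{\mathrm T}$. We may assume $\theta>0$, so that $\omega+\delta<\pi/2$. For the closed $\theta$-neighborhood $S$ of $T$,

$$
\mathbb E\max_{x\in S}\xi^{\mathrm T}x=\mathbb E\cos\big((\operatorname{dist}(\xi,T)-\theta)_+\big)=\cos(\omega+\delta)+o(1).
$$

Since $\cos\omega-\cos(\omega+\delta)\ge1-\cos\delta$, (3.2) gives $\mathbb E\min_S\|\Gamma x\|_2\ge\sqrt n\,(1-\cos\delta-o(1))$. This minimum is 1-Lipschitz in $\Gamma$, so its variance is at most one. Hence $\ker\Gamma$ misses $S$ with probability $1-o(1)$. As $\ker\Gamma$ has the law of $\ker OPO^{\mathrm T}$, the claim follows.

For a unit vector $x$ at angle $\varphi$ from that kernel,

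$$
x^{\mathrm T}OBO^{\mathrm T}x=b_1\cos^2\varphi+b_2\sin^2\varphi\ge\eta\sin^2\min\{\varphi+\omega,\pi/2\}.
$$

When $\varphi+\omega\le\pi/2$, this is the Cauchy–Schwarz inequality applied to $\cos\varphi\sin\omega+\sin\varphi\cos\omega$. For larger $\varphi$ it follows by monotonicity in $\varphi$. Together with the claim and (3.3), we obtain with probability $1-o(1)$

$$
\min_{x\in T}x^{\mathrm T}OBO^{\mathrm T}x\ge\min_{x\in T}x^{\mathrm T}OB'O^{\mathrm T}x-2b_+\delta.\tag{3.4}
$$

Now take any $K$ and $\phi$, normalized by $\inf\phi=0$. Both quadratic forms take values in $[0,b_+]$ on $K$, so points with $\phi>b_++1$ may be discarded. Split what remains of $K\setminus\{0\}$ into cells on which $\phi$ and $\|x\|_2^2$ vary by at most $\delta$. Their number is bounded in terms of $b_+$ and $\delta$. For each cell, apply (3.4) to the closure of the set of directions $\pm x/\|x\|_2$.

With probability $1-o(1)$, the infimum for $B$ is then at least that for $B'$ minus $O(\delta)$. The two infima never differ by more than $b_+$. Taking expectations and choosing $\delta$ small completes the proof. □

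Because $\phi$ is arbitrary, the lemma can be applied to two eigenspaces at a time, with everything else absorbed into $\phi$.

**Theorem 3.1** *Given $0<b_-<b_+$ and $\epsilon>0$, there is an integer $s$ such that, for all large $n$ and all symmetric $B\in\mathbb R^{n\times n}$ with spectrum in $[b_-,b_+]$,*

$$
B\sqsupseteq_\epsilon\eta(B)\operatorname{diag}(0_s,I_{n-s}).
$$

*Proof* Round the eigenvalues down to a geometric grid that starts at $b_-$ and has ratio $1+\epsilon/(4b_+)$. This lowers the harmonic mean by at most $\epsilon/4$ and leaves at most $L$ distinct values, with $L$ independent of $n$. Let $n_0$ be given by Lemma 3.1 for the error $\epsilon/(2L)$. Replace by zero every eigenvalue of multiplicity less than $n_0$.

Merge the remaining nonzero eigenvalues one after another, using Lemma 3.1 and (3.1). Each merge replaces two values by their weighted harmonic mean and creates one more zero. The total error is at most $\epsilon/2$. We end with at most $s:=L(n_0+1)$ zeros and a single nonzero value $\eta'$.

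After the rounding, the sum of the reciprocals of the nonzero eigenvalues changes only when a zero is created, and then by at most $1/b_-$. Hence $\eta'\ge\eta(B)-\epsilon/4-O(1/n)$. For large $n$ the final matrix is therefore $\succeq\eta(B)\operatorname{diag}(0_s,I_{n-s})-\frac\epsilon2I$ in a suitable basis. □

### 3.2 The bound

Theorem 3.1 reduces (1.1) to matrices of bounded rank. The constant $\alpha^2$ in the next lemma appears, as a lower bound for complex matrices of rank one, in Montanaro's work on random quantum states [20].

**Lemma 3.2** *Let $\Gamma_1,\dots,\Gamma_k\in\mathbb R^{n\times s}$ be independent and standard, with $s$ fixed. Then*

$$
\limsup\frac1k\,\mathbb E\max_{X^{\mathrm T}X=I_k}\sum_j\|\Gamma_j^{\mathrm T}x_j\|_2^2\le\alpha^2.
$$

*Proof* For $c=(c_1,\dots,c_k)\in\mathbb R^{sk}$ define the seminorm $N(c)=\|[\Gamma_1c_1,\dots,\Gamma_kc_k]\|_{\rm tr}$. The maximum in question equals $\max_{\|c\|_2=1}N(c)^2$.

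For a fixed unit vector $c$, $N(c)$ has the law of $\operatorname{tr}\big(\sum_j\|c_j\|_2^2\,g_jg_j^{\mathrm T}\big)^{1/2}$, where $G=[g_1,\dots,g_k]$ is standard. Its mean is a concave symmetric function of the weights $\|c_j\|_2^2$. Thus

$$
\mathbb EN(c)\le k^{-1/2}\,\mathbb E\|G\|_{\rm tr}=(\alpha+o(1))\sqrt k.
$$

Also $N(c)\le\sum_j\|\Gamma_jc_j\|_2\le(\sum_j\|\Gamma_j\|_{\mathrm F}^2)^{1/2}$, so $N(c)$ is 1-Lipschitz in the $\Gamma_j$. It therefore exceeds its mean by $\delta\sqrt k$ with probability at most $e^{-\delta^2nk/2}$.

A union bound over a $\delta$-net with at most $(3/\delta)^{sk}$ points gives $\max N\le(\alpha+2\delta)\sqrt k/(1-\delta)$ with probability $1-o(1)$. Since $k^{-1}\sum_j\|\Gamma_j\|_{\mathrm F}^2$ is bounded in $L^2$, the exceptional event contributes $o(1)$. Let $\delta\to0$. □

**Theorem 3.2** *Under* (A1)–(A3), $\limsup\mathbb Ef_*/k\le\Theta_*$.

*Proof* Fix $\nu>\lambda_*$ and $\epsilon>0$. Let $B=\nu I-\Sigma$, so that $\eta:=\eta(B)\to1/m(\nu)$. We have

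$$
k\nu-f_*=\min_X\sum_j\big[x_j^{\mathrm T}O_jBO_j^{\mathrm T}x_j-2x_j^{\mathrm T}d_j\big].
$$

Apply Theorem 3.1 for $j=1,\dots,k$ in turn. At step $j$, condition on everything except $O_j$, and let $\phi(x)$ be the minimum of all other terms over the feasible $X$ with $x_j=x$. If $\Xi_j$ denotes the first $s$ columns of $O_j$, we obtain

$$
\mathbb Ef_*\le k(\nu-\eta+\epsilon)+\mathbb E\max_X\sum_j\big[\eta\|\Xi_j^{\mathrm T}x_j\|_2^2+2x_j^{\mathrm T}d_j\big].
$$

Realize $\Xi_j$ as the polar factor of a standard $\Gamma_j\in\mathbb R^{n\times s}$. Then $\mathbb E\|\Xi_j\Xi_j^{\mathrm T}-\Gamma_j\Gamma_j^{\mathrm T}\|_2\to0$. Writing $d_j=hg_j$, we also have $2x_j^{\mathrm T}d_j\le h^2/\eta+\eta(g_j^{\mathrm T}x_j)^2$. Lemma 3.2 for the matrices $[\Gamma_j,g_j]$ now yields

$$
\mathbb Ef_*/k\le\nu-\eta+h^2/\eta+\eta\alpha^2+\epsilon+o(1)=\Theta(\nu)+\epsilon+o(1).\qquad□
$$

## 4 SCF with shift and inversion

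### 4.1 SCF iteration

**Algorithm 1** Shift-and-invert SCF for (1.1)

**Input:** $A_1,\dots,A_k$, $D$, and a shift $\nu>\lambda_*$ with $\Theta'(\nu)\ge0$.
**Output:** feasible points $X^{(0)},X^{(1)},\dots$

1. Set $m=m(\nu)$, $v=v(\nu)$, $c=\Theta'(\nu)$ and $r=1-\alpha^2+h^2m^2$.
2. Form $U=[u_1,\dots,u_k]$, where $u_j$ is a uniformly random unit vector in the top eigenspace of $A_j$.
3. Set $Y^{(0)}=mD+\sqrt c\,U+\sqrt{vr}\,G_2$ with an independent standard $G_2$.
4. For $i=0,1,\dots$:
   - compute a polar factor $X^{(i)}$ of $Y^{(i)}$;
   - solve $\nu Z-\mathscr A(Z)=D+(X^{(i)}-Y^{(i)})/m$ for $Z$;
   - set $Y^{(i+1)}=Y^{(i)}-X^{(i)}+Z+\sqrt c\,U$.

**Remark 4.1**

(i) A step costs one polar decomposition and $k$ independent linear solves with the fixed matrices $\nu I-A_j$, which are positive definite for large $n$.

(ii) If $\nu=\nu_*>\lambda_*$, then $c=0$ and no eigenvectors are needed. At a fixed point $Z=X$, so $\mathscr A(X)+D=(\nu-1/m)X+Y/m$. This is the KKT condition, since $Y$ equals $X$ times a symmetric matrix.

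(iii) The design follows orthogonal and vector approximate message passing [18, 21]. The usual analysis concerns one Haar matrix. Here a growing number of them interact through the polar factor, so we prove the statement we need, using the conditioning technique of [5, 21].

### 4.2 Convergence analysis

We may assume $u_j=O_je_1$. Multiplying the columns of $U$ by independent copies of the length of a standard vector gives a standard matrix $G_1\approx U$. Put $\mathcal G=(G_0,G_1,G_2)$. For $\nu>\lambda_*$ let

$$
F_\nu(\lambda)=\frac1{m(\nu)(\nu-\lambda)}-1,\qquad\text{so that}\quad\int F_\nu\,d\mu=0,\quad\int F_\nu^2\,d\mu=v(\nu).
$$

The operator $F_\nu(\mathscr A)$ multiplies the $j$th column of a matrix by $F_\nu(A_j)$. It is uniformly bounded for large $n$.

Fix $L$ and shifts $\nu_0,\dots,\nu_L>\lambda_*$, and consider a recursion

$$
R_i=\Phi_i(\mathcal G,V_1,\dots,V_i),\qquad V_{i+1}=F_{\nu_i}(\mathscr A)R_i,\qquad0\le i\le L.\tag{4.1}
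$$

The deterministic maps $\Phi_i$ are assumed to be Lipschitz in the Frobenius norm, uniformly in $n$, and to commute with simultaneous column permutations.

**Lemma 4.1** *Let $C=(C_{il})_{i,l=0}^L$ be positive definite, and let $C'_{il}=C_{il}\int F_{\nu_i}F_{\nu_l}\,d\mu$. Let $\bar V_1,\dots,\bar V_{L+1}$ be a Gaussian family with covariance $C'$, independent of $\mathcal G$, and put $\bar R_i=\Phi_i(\mathcal G,\bar V_1,\dots,\bar V_i)$. Suppose that for all $i,l$*

$$
\langle\bar R_i,\bar R_l\rangle\to C_{il},\qquad\langle\bar R_i,\bar V_l\rangle\to0,\qquad\langle\bar R_i,G_1\rangle\to0.\tag{4.2}
$$

*Then the family can be realized on the same probability space as* (4.1) *so that $V_{i+1}\approx\bar V_{i+1}$ and $R_i\approx\bar R_i$ for all $i$.*

*Proof* By the Schur product theorem $C'$ is positive definite. Let $\mathscr O$ multiply the $j$th column by $O_j$. Step $i$ of (4.1) consists of two queries to $\mathscr O$:

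$$
W_i=\mathscr O^{\mathrm T}R_i,\qquad V_{i+1}=\mathscr OW_i',\quad\text{where }W_i'=F_{\nu_i}(\Sigma)W_i.
$$

At any stage the past fixes $O_j$ on a subspace of bounded dimension. Namely, $O_j$ maps $e_1$ and the $j$th columns of the matrices $W_l,W_l'$ from completed queries to $u_j$ and the $j$th columns of $R_l,V_{l+1}$. Given the past, the $O_j$ are independent and Haar distributed subject to these linear constraints. The construction below treats all columns alike, so it suffices to check limits for one column.

Consider a new query vector $z$, determined by the past. Suppose that $\|z\|_2\to a$ in $L^2$ and that its projection onto the known subspace tends to zero in probability. Its component orthogonal to that subspace is mapped to a uniformly random direction in the complement of the known image. After enlarging the probability space, we can write this direction as $\Pi g/\|\Pi g\|_2$. Here $\Pi$ is the projector onto that complement, and $g$ is a standard vector independent of the past and of the corresponding vectors for the other columns. Since $\Pi$ has bounded corank, the response differs from $ag$ by $o(1)$ in probability. The same holds in $L^2$ by uniform integrability. Thus a query matrix with such columns has response $\approx aG'$, with a fresh standard matrix $G'$.

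We show by induction that $V_l\approx\bar V_l$ and $W_l\approx\bar W_l$, where the $\bar W_l$ form a Gaussian family with covariance $C$. Suppose this is known for $V_1,\dots,V_i$ and $W_0,\dots,W_{i-1}$. Then $R_l\approx\bar R_l$ for $l\le i$.

By the Gaussian Poincaré inequality, inner products between the $j$th columns of $G_1$, the $\bar R_l$ and the $\bar V_l$ have variance $O(1/n)$. By symmetry their means are the corresponding values of $\langle\cdot,\cdot\rangle$. So by (4.2), the Gram matrix of the $j$th columns of

$$
U;\quad R_0,\dots,R_i;\quad V_1,\dots,V_i
$$

converges in probability to a positive definite block diagonal matrix, whose blocks are $1$ and leading principal submatrices of $C$ and $C'$.

Let $\gamma_l$ be the coefficients, and $a^2$ the residual variance, of the regression of coordinate $i$ on the earlier coordinates under the covariance $C$. Then $R_i-\sum_{l<i}\gamma_lR_l$ is a query of the kind just discussed. Hence

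$$
W_i\approx\bar W_i:=\sum_{l<i}\gamma_l\bar W_l+aG',
$$

which has the required covariance.

Next, $W_l'\approx F_{\nu_l}(\Sigma)\bar W_l$. By the law of large numbers and $\int F_{\nu_l}d\mu=0$, the Gram matrix of $e_1$ and the $j$th columns of $W_0,\dots,W_i;\,W_0',\dots,W_i'$ has a limit of the same block diagonal form. Repeating the argument with the regression under $C'$ gives $V_{i+1}\approx\bar V_{i+1}$. □

**Theorem 4.1** *Assume* (A1)–(A3)*, and let $\nu>\lambda_*$ satisfy $\Theta'(\nu)\ge0$ and $\tau(\nu)\le1$. There are numbers $\epsilon_i\downarrow0$, independent of $n$ and with $\epsilon_i\le\tau(\nu)^i$, such that for each fixed $i$ the iterate of Algorithm 1 satisfies*

$$
\liminf\frac{\mathbb Ef(X^{(i)})}k\ge\Theta(\nu)-(\nu-\lambda_*)\Theta'(\nu)-2(\nu+\kappa)\epsilon_i.
$$

*Proof* Put $S=hmG_0+\sqrt c\,G_1$ and $V_0=\sqrt{vr}\,G_2$. Consider (4.1) with all $\nu_i=\nu$ and

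$$
Y_i=S+V_i,\qquad X_i=\mathcal P(Y_i/\alpha),\qquad R_i=X_i-Y_i+hmG_0.
$$

This is Algorithm 1 with $U$ replaced by $G_1$ and the polar factor replaced by $\mathcal P(\cdot/\alpha)$. Since $c=1-r(1+v)$, we have $\langle S,S\rangle=h^2m^2+c=\alpha^2-vr$. Define

$$
\chi(t)=\psi(t)-\alpha^2t+h^2m^2,\qquad T(t)=1-\frac v{\alpha^2}\big[r-\chi(t)\big],
$$

$$
t_0=1-\frac{vr}{\alpha^2}\in[0,1),\qquad t_{i+1}=T(t_i).
$$

On $[0,1]$ the function $\chi$ is nonnegative, strictly increasing and strictly convex, with $\chi(1)=r$. Hence $T(1)=1$, $T'(1)=\tau(\nu)\le1$, and $t<T(t)<1$ on $[0,1)$. So $\epsilon_i:=1-t_i$ decreases to zero, and convexity gives $\epsilon_i\le\tau(\nu)^i$.

Let $t_{ii}=1$, let $t_{il}=t_{\min(i,l)}$ for $i\ne l$, and let $C_{il}=\chi(t_{il})$. The matrix $C$ is positive definite, being the sum of the positive semidefinite matrix $(\chi(t_{\min(i,l)}))$ and a positive diagonal matrix.

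Take the Gaussian family of Lemma 4.1, and put $\bar V_0=V_0$ and $\bar Y_i=S+\bar V_i$. Then $\langle\bar Y_0,\bar Y_l\rangle=\alpha^2t_{0l}$ and

$$
\langle\bar Y_{i+1},\bar Y_{l+1}\rangle=\alpha^2-vr+v\chi(t_{il})=\alpha^2t_{i+1,l+1}.
$$

In particular, each $\bar Y_i/\alpha$ is standard. By Lemma 2.1(a), $\bar R_i-hmG_0$ is asymptotically orthogonal to $G_0,G_1,G_2$ and all $\bar V_l$. Lemma 2.1(b) then gives $\langle\bar R_i,\bar R_l\rangle\to\chi(t_{il})$. Thus (4.2) holds, and Lemma 4.1 gives $Y_i\approx\bar Y_i$. By induction, using Lemma 2.1(c) and the boundedness of $F_\nu(\mathscr A)$, the actual iterates satisfy $Y^{(i)}\approx Y_i$ and $X^{(i)}\approx X_i$.

It remains to evaluate $f$. Write $\mathscr M(Z)=\nu Z-\mathscr A(Z)$ and

$$
X_i=\widehat X+(V_i-V_{i+1}),\qquad\widehat X=R_i+V_{i+1}+\sqrt c\,G_1.
$$

By the definition of $F_\nu$,

$$
\mathscr M(\widehat X)=R_i/m+\sqrt c\,(\nu-\lambda_1)G_1.
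$$

The orthogonality relations above give

$$
\langle\widehat X,\mathscr M(\widehat X)\rangle\to r/m+c(\nu-\lambda_*),\qquad\langle V_i-V_{i+1},\mathscr M(\widehat X)\rangle\to0,\qquad\langle X_i,D\rangle\to h^2m.
$$

Also $\langle V_i-V_{i+1},V_i-V_{i+1}\rangle\to2\alpha^2\epsilon_i$, and $\mathscr M$ has norm at most $\nu+\kappa$ for large $n$. Since

$$
\mathbb Ef(X^{(i)})/k=\nu-\langle X^{(i)},\mathscr M(X^{(i)})\rangle+2\langle X^{(i)},D\rangle
$$

and $\nu-r/m+2h^2m=\Theta(\nu)$, the theorem follows. □

We can now state the main result.

**Theorem 4.2** *Assume* (A1)–(A3) *and the stability condition* (2.5)*. Then*

$$
\frac{f_*}k\longrightarrow\Theta_*=\inf_{\nu>\lambda_*}\Big\{\nu+h^2m(\nu)-\frac{1-\alpha^2}{m(\nu)}\Big\}\quad\text{in }L^1.
$$

*For every $\epsilon>0$ there are a shift $\nu$ and an index $i$, both independent of $n$, such that Algorithm 1 satisfies*

$$
\limsup\mathbb E\,[f_*-f(X^{(i)})]/k\le\epsilon.
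$$

*If $\lim_{\nu\downarrow\nu_*}\tau(\nu)<1$, then $i=O(\log(1/\epsilon))$ suffices.*

*Proof* Theorem 4.1 applies to every $\nu>\nu_*$. As $\nu\downarrow\nu_*$ we have $\Theta(\nu)\to\Theta_*$. We also have $(\nu-\lambda_*)\Theta'(\nu)\to0$, because $0\le\Theta'(\nu)\le1$ and either $\nu_*=\lambda_*$ or $\Theta'(\nu_*)=0$. Combine this with $f(X^{(i)})\le f_*$, Theorem 3.2 and (2.1). □

## 5 The unstable regime

### 5.1 Necessity of the stability condition for the GOE

Let the $A_j$ be independent GOE matrices, with off-diagonal variance $1/n$ and diagonal variance $2/n$. For the semicircle law, $\nu=m+1/m$ with $0<m<1$, and $v=m^2/(1-m^2)$. Hence

$$
\Theta=(1+h^2)m+\alpha^2/m,\qquad\Theta_*=2\alpha\sqrt{1+h^2},
$$

and (2.5) is equivalent to $h^2\ge\beta-1$. The next proof adapts Guerra's interpolation [14] and Toninelli's instability argument [24] to the Stiefel manifold.

**Theorem 5.1** *Let the $A_j$ be independent GOE matrices, and assume* (A1) *and* (A3)*. If $h^2\ge\beta-1$, then $f_*/k\to2\alpha\sqrt{1+h^2}$ in $L^1$. If $h^2<\beta-1$, then*

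$$
\limsup\mathbb Ef_*/k<2\alpha\sqrt{1+h^2}.
$$

*Proof* The first assertion follows from Theorem 4.2 and Remark 2.1.

For the second, let $(\mathsf B_s)_{0\le s\le1}$ be an independent matrix Brownian motion with $\mathsf B_1$ standard, and put $Z_s=D+\mathsf B_s$. Fix $q\in(0,1)$ and $\gamma>0$, and let $y=n\gamma<b$. Let $\mathbb E'$ average over the increments after time $q$ only. For $u\in[0,1]$ define

$$
H_u(X)=\sqrt u\sum_jx_j^{\mathrm T}A_jx_j+2\sqrt{1-u}\,\operatorname{tr}(X^{\mathrm T}\mathsf B_1)+2\operatorname{tr}(X^{\mathrm T}D),
$$

$$
\mathcal Z_u=\int e^{bH_u(X)}dX,\qquad\varphi(u)=y^{-1}\,\mathbb E\log\mathbb E'\mathcal Z_u^{\,y/b},
$$

where $dX$ is the uniform probability measure on the Stiefel manifold.

At two feasible points $X,X'$, the covariance of $\sum_jx_j^{\mathrm T}A_jx_j$ minus that of $2\operatorname{tr}(X^{\mathrm T}\mathsf B_s)$ is

$$
\Delta_s=\frac2n\sum_j\big[(x_j^{\mathrm T}x_j')^2-2s\,x_j^{\mathrm T}x_j'\big]\ge-\frac{2k}ns^2,
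$$

and $\Delta_1=-2k/n$ when $X=X'$. Gaussian integration by parts gives

$$
2\varphi'(u)=-\frac{2bk}n-(b-y)\,\mathbb E_1\Delta_1-y\,\mathbb E_0\Delta_q\le-2k\gamma(1-q^2).
$$

In both averages the law of the increment $\mathsf B_1-\mathsf B_q$ is reweighted by $\mathcal Z_u^{y/b}/\mathbb E'\mathcal Z_u^{y/b}$, and $X,X'$ are then drawn from the density $e^{bH_u}/\mathcal Z_u$. Under $\mathbb E_1$ they share the increment, and under $\mathbb E_0$ their increments are conditionally independent. Integrating in $u$ and letting $b\to\infty$ yields

$$
\mathbb Ef_*\le y^{-1}\,\mathbb E\log\mathbb E'e^{2y\|Z_1\|_{\rm tr}}-k\gamma(1-q^2).\tag{5.1}
$$

We need to expand the first term in $\gamma$, uniformly in $n$. Put $a=\sqrt{1+h^2}$ and $\Psi(Z)=2a\sum_i\zeta(\sigma_i(Z/a))$, where $\zeta(\sigma)=\sigma$ for $\sigma\ge\epsilon_0$ and $\zeta(\sigma)=(\sigma^2+\epsilon_0^2)/(2\epsilon_0)$ otherwise. Then $\Psi\ge2\|\cdot\|_{\rm tr}$. Its gradient $2\mathcal P(Z/a)$ is Lipschitz with constant at most $K=2/\epsilon_0$.

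The Boué–Dupuis formula [6] states that

$$
y^{-1}\log\mathbb E'e^{y\Psi(Z_1)}=\sup_w\mathbb E'\Big[\Psi\Big(Z_1+\int_q^1w_s\,ds\Big)-\frac1{2\gamma}\int_q^1\|w_s\|_{\mathrm F}^2\,ds\Big],
$$

where $w$ ranges over adapted square integrable processes. The first term in the bracket is at most

$$
\Psi(Z_1)+\int_q^1\operatorname{tr}\big(w_s^{\mathrm T}\nabla\Psi(Z_1)\big)\,ds+\frac K2\int_q^1\|w_s\|_{\mathrm F}^2\,ds.
$$

In expectation, $\nabla\Psi(Z_1)$ may be replaced at time $s$ by $2M_s$, where $M_s=\mathbb E[\mathcal P(Z_1/a)\mid Z_s]$. Lemma 2.1(b), applied to two continuations that are independent given $Z_s$, shows that $\langle M_s,M_s\rangle\to\psi((h^2+s)/a^2)$. For $\gamma<1/K$, maximizing over $w_s$ and using (5.1) gives

$$
\limsup\frac{\mathbb Ef_*}k\le2a\alpha+2\gamma\int_q^1\Big[\frac1{1-K\gamma}\,\psi\Big(\frac{h^2+s}{1+h^2}\Big)-s\Big]ds.
$$

The function $s\mapsto\psi((h^2+s)/(1+h^2))$ equals $1$ at $s=1$ and has slope $\beta/(1+h^2)>1$ there. So for $q$ close to $1$ it is less than $s$ on $[q,1)$. For such $q$ and small $\gamma$ the integral is negative. □

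### 5.2 A lower bound without linear terms

Even when (2.5) fails, $\Theta_*$ can be very close to the maximum. To show this we let the shift vary, in the manner of Montanari's incremental algorithm [19]. For $p\ge\alpha^2$ define the concave function

$$
J(p)=\inf_{\nu>\lambda_*}\Big\{\nu p-\frac{p-\alpha^2}{m(\nu)}\Big\}.
$$

**Theorem 5.2** *Assume* (A1)*,* (A2) *and $D=0$, and suppose that $v(\nu)\to\infty$ as $\nu\downarrow\lambda_*$. Then*

$$
\int_0^1J(\psi'(t))\,dt\le\liminf\frac{\mathbb Ef_*}k\le\limsup\frac{\mathbb Ef_*}k\le J(1).
$$

*Proof* The upper bound is Theorem 3.2. For the lower bound, fix $L$ and $\delta=1/L$. For $0\le i<L$ put

$$
r_i=\psi((i+1)\delta)-\psi(i\delta)-\alpha^2\delta>0,
$$

and choose $\nu_i$ with $v(\nu_i)r_i=\alpha^2\delta$. Consider (4.1) with $V_0=\alpha\sqrt\delta\,G_2$, $M_{-1}=0$ and

$$
Z_i=\alpha^{-1}\sum_{l\le i}V_l,\qquad M_i=\mathbb E_G\,\mathcal P\big(Z_i+\sqrt{1-(i+1)\delta}\;G\big),\qquad R_i=M_i-M_{i-1}-V_i,
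$$

where $\mathbb E_G$ averages over an independent standard $G$.

Take $C=\operatorname{diag}(r_i)$. Then $\bar V_0=V_0,\bar V_1,\dots,\bar V_L$ are independent, each with variance $\alpha^2\delta$. So $\bar Z_{L-1}$ is standard, and $\bar M_i$ is the martingale of conditional expectations of $\mathcal P(\bar Z_{L-1})$. By Lemma 2.1, $\langle\bar M_i,\bar M_i\rangle\to\psi((i+1)\delta)$, while $\langle\bar M_i,\bar V_l\rangle$ tends to $\alpha^2\delta$ for $l\le i$ and vanishes for $l>i$. None of these matrices involves $G_1$. This verifies (4.2).

By Lemmas 4.1 and 2.1(c), a polar factor $X$ of $Z_{L-1}$ satisfies

$$
X\approx M_{L-1}=\widehat X+V_0-V_L,\qquad\widehat X=\sum_{i<L}(R_i+V_{i+1}).
$$

Since $\mathscr A(R_i+V_{i+1})=\nu_i(R_i+V_{i+1})-R_i/m(\nu_i)$, we obtain

$$
\langle\widehat X,\mathscr A(\widehat X)\rangle\to\sum_{i<L}\Big[\nu_i(r_i+\alpha^2\delta)-\frac{r_i}{m(\nu_i)}\Big]\ge\sum_{i<L}\delta\,J\Big(\alpha^2+\frac{r_i}\delta\Big)\ge\int_0^1J(\psi'(t))\,dt.
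$$

The last step is Jensen's inequality on each subinterval. The term $V_0-V_L$ changes the limiting objective value by $O(\kappa\sqrt\delta)$. Let $L\to\infty$. □

## 6 Applications

**Example 6.1 (GOE)** By Theorem 5.1, formula (1.3) holds exactly for $h\ge h_c=\sqrt{\beta-1}$, and $h_c^2=\rho/2+O(\rho^2)$ by (2.4). For $h=0$ we have $J(p)=2\alpha\sqrt p$. So all limit points of $\mathbb Ef_*/k$ lie in $[2\alpha-g_\rho,\,2\alpha)$, where

$$
g_\rho:=2\alpha\Big(1-\int_0^1\sqrt{\psi'(t)}\,dt\Big)=\frac{\rho^2}{80}+O(\rho^3).
$$

The expansion follows from (2.4) and $\int_0^1\psi'=1$.

**Example 6.2 (Wishart matrices)** Let $A_j=C_jC_j^{\mathrm T}$ with independent standard $C_j\in\mathbb R^{n\times n}$. Then $\nu=1/m+1/(1-m)$ with $0<m<1/2$, and $v/(1+v)=m^2/(1-m)^2$. Theorem 4.2 gives

$$
\frac{f_*}k\to\min_{0<m<1/2}\Big\{\frac1{1-m}+\frac{\alpha^2}m+h^2m\Big\}\qquad\text{for }h\ge(\alpha+\sqrt\beta)\sqrt{1-1/\beta}.
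$$

After division by $n$, the test problems generated as in [26, (4.4)], with blocks of width one, are of this form with $h=n^{-1/2}$. They therefore behave like the case $h=0$. There $J(p)=(\alpha+\sqrt p)^2$, so the limit points of $\mathbb Ef_*/k$ lie in

$$
\big[(1+\alpha)^2-g_\rho,\ (1+\alpha)^2\big].
$$

Both endpoints are $4-\rho/2+O(\rho^2)$, against the value $4$ for uncoupled unit columns.

**Example 6.3 (A dominant eigenvalue)** Let $D=0$, let $\mu$ be the semicircle law, and let $\lambda_*=\theta+1/\theta$ with $\theta\ge\sqrt\beta/\alpha$. Then $m<1/\theta$, condition (2.5) holds, and

$$
f_*/k\to\alpha^2\theta+1/\theta.
$$

Suppose in addition that $\lambda_1$ has multiplicity $p$ with $\log n\ll p\ll n$. The relaxation of [12] maximizes $\sum_j\operatorname{tr}(A_jM_j)$ over $M_j\succeq0$ with $\operatorname{tr}M_j=1$ and $\sum_jM_j\preceq I$. By the matrix Chernoff bound [25], the top spectral projectors divided by $p$ are feasible with probability tending to one. The relaxed value per column thus tends to $\theta+1/\theta$. So Algorithm 1 is asymptotically globally optimal on instances where this relaxation has a gap proportional to $k$.

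## 7 Concluding remarks

For randomly oriented matrices with a common spectrum, Gaussian linear terms and blocks of width one, the maximum per column of the sum of coupled traces is asymptotically bounded by the infimum of a scalar secular function. Under the stability condition it converges to that infimum, and a shift-and-invert SCF iteration attains it to any fixed accuracy. For the GOE the condition is sharp.

We have not determined the limit in the unstable regime, nor shown that (2.5) is necessary for other spectra. Blocks of width greater than one would need a version of Lemma 3.1 for frames in place of single vectors. Our guarantees concern objective values of Algorithm 1 up to $\epsilon k$. They do not bound the distance to a maximizer, and they do not cover the plain SCF iteration of [26] or its LOCG acceleration.
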